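\documentclass[aps,pra,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\BC}{BC}
\DeclareMathOperator{\Bh}{Bh}
\DeclareMathOperator{\Ov}{Ov}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\veps}{\varepsilon}
\newcommand{\Po}{P_{\rm opt}}
\newcommand{\Pb}{P_{\rm blind}}
\newcommand{\bx}{\mathbf x}

\begin{document}

\title{On the Cost of Decoding Stabilizer Codes without Knowing the Noise Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much reliability a stabilizer code can lose over the depolarizing channel when the decoder is given one noiseless syndrome and only an upper bound $\veps$ on the noise rate. Let $P$ be the failure probability of optimal decoding at the known rate $\veps$. First, for each $\xi>0$ and all sufficiently small $\veps$, every stabilizer code is shown to have a single decoder that fails with probability $O(P^{2/3-\xi})$ at all rates up to $\veps$, with constants independent of the code. Then the exponent $2/3$ is shown to be best possible in the limit of small $\veps$. Finally, for arbitrary $\veps<3/4$, a bound $O(P^c)$ with $c>0$ is proved for the rates up to any fixed $\veps'<\veps$. Thus ignorance of the rate can cost a third of the error exponent, but it never lowers the threshold of a code family. The results concern error probability, and the decoders are not claimed to be efficient.
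\end{abstract}

\maketitle

\section{Introduction}

For a classical linear code over the binary symmetric channel, a nearest codeword is an optimal decision at every crossover probability below $1/2$. The receiver therefore gains nothing by learning that probability. For a stabilizer code over the depolarizing channel, the optimal decision is a most likely error \emph{coset} \cite{PC08,HG11,IP13}, and the ranking of the cosets can change with the noise rate. Kuo and Lu \cite{KL13} called this problem quantum minimum-error-probability decoding (QMEPD) and proved it NP-hard. After the proof they remarked that QMEPD may require a separate estimate of the rate, and that a decoder working efficiently at one rate should also do so at lower rates. These remarks suggest a question about error probability. If a code can be decoded reliably at a known rate $\veps$, how reliably can one decoder serve all rates up to $\veps$?

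Decoding under unknown noise has been studied from several directions. Universal decoding \cite{FL98} and universal quantum coding \cite{RGL26} give guarantees for random or suitably chosen codes. For a given code, the noise can be estimated from many syndromes \cite{WKBK20}. Hammar \emph{et al.}~\cite{Hammar21} designed a rate-independent decoder for topological codes, and Zhao and Yan \cite{ZY26} compared most-likely-error decoding with QMEPD for a fixed code as the rate tends to zero. Kay \cite{Kay14} and, more recently, Aitchison \emph{et al.}~\cite{AEB26} studied how inexact knowledge of the noise affects thresholds, mainly for surface codes. Cheng and Li \cite{CL26} showed that near-optimal recovery from a completely unknown channel needs exponentially many additional channel uses. To our knowledge, however, no guarantee has been given for an arbitrary stabilizer code that uses a single syndrome and is uniform in the code length. A direct change of measure loses a factor exponential in the expected number of errors.

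In this paper, we give such guarantees for qubit stabilizer codes under memoryless depolarizing noise and perfect syndrome measurement. Let $\Po(\veps)$ be the failure probability of QMEPD at rate $\veps$. Let $\Pb(\veps)$ be the smallest failure probability that one decoder can guarantee at all rates in $[0,\veps]$. For each $\xi>0$ and all sufficiently small $\veps$, we show that
\[
\Pb(\veps)\le C\,\Po(\veps)^{2/3-\xi}
\]
for every code, where $C$ depends only on $\xi$. At every sufficiently small fixed $\veps$, we then construct codes with $\Po(\veps)\to0$ and
\[
\Pb(\veps)\ge \Po(\veps)^{2/3+\xi}.
\]
So the cost of not knowing the rate can be exponential in the code length, and its worst-case exponent at low noise is determined. Lastly, for all $\veps'<\veps<3/4$, we prove $\Pb(\veps')\le C\,\Po(\veps)^c$, where $C$ and $c>0$ depend only on the two rates. It follows that every family of stabilizer codes attains its optimal threshold without being told the rate.

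Section~\ref{sec:codes} fixes the notation and defines blind decoding. Section~\ref{sec:small} constructs a decoder with exponent close to $2/3$, and Section~\ref{sec:tight} shows that this exponent cannot be improved. Section~\ref{sec:all} treats arbitrary rates and thresholds. Section~\ref{sec:end} concludes.

\section{Stabilizer Codes and Blind Decoding}\label{sec:codes}

We identify Pauli operators on $n$ qubits, up to phase, with vectors in $\ZZ_2^{2n}$. A stabilizer code is given by a full-row-rank check matrix $H$ with $H\Lambda H^T=O$, where $\Lambda$ is the matrix of the symplectic form. The error cosets form the group $G=\ZZ_2^{2n}/\Row(H)$, and a coset $x=e+\Row(H)$ has the syndrome $\sigma(x)=e\Lambda H^T$. At \emph{rate} $\veps$, each qubit independently suffers $X$, $Y$ or $Z$, each with probability $\veps/3$.

A \emph{decoder} $D$ maps syndromes to cosets. Its failure set is $F_D=\{x:D(\sigma(x))\ne x\}$, and $P_D(\veps)$ denotes the probability of $F_D$ at rate $\veps$. QMEPD outputs a most likely coset with the given syndrome and attains $\Po(\veps)=\min_D P_D(\veps)$. We compare it with
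\\[6pt]
{\bf Blind Decoding}\\
\textsc{Input:} A check matrix $H$, a bound $\veps$, and the syndrome of one error drawn at an unknown rate in $[0,\veps]$.\\
\textsc{Output:} A coset, which is correct if it contains the error.
\\[6pt]
The best possible guarantee for this problem is
\[
\Pb(\veps)=\min_D\ \max_{0\le\veps'\le\veps}P_D(\veps').
\]
If $\Po(\veps)=0$ at some $\veps>0$, then some decoder never fails. We exclude this trivial case.

It is convenient to generate the noise by a random walk. At \emph{time} $t$, take a Poisson number $W$ with mean $t$, and add $W$ independent errors, each uniform among the $3n$ single-qubit Pauli errors. The sum is a depolarizing error of rate
\[
\veps(t)=\tfrac34\big(1-e^{-4t/(3n)}\big).
\]
Let $\bx$ be its coset, $\PP_t$ the joint law of $(W,\bx)$, and $p_t$ the law of $\bx$. Let $h(t)=-\sum_xp_t(x)\ln p_t(x)$. The operator $Q_vf(x)=\sum_{x'}p_v(x')f(x+x')$ is symmetric, and $Q_vp_t=p_{t+v}$. For $t>0$ and $w\ge0$, put
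\[
I_t(w)=w\ln(w/t)-w+t\ \ge\ (\sqrt w-\sqrt t)^2 .
\]
We will use four standard facts.
\begin{enumerate}
\item[(a)] Given a decoder $D$, one can sample a coset with law $p_v$, add its syndrome to the observed one, apply $D$, and subtract the sample. We call this \emph{padding by $v$}. At time $s$ it fails with probability $p_{s+v}(F_D)$. In particular, $\Po$ is nondecreasing.
\item[(b)] $p_{t+v}\ge e^{-v}p_t$ pointwise, since with probability $e^{-v}$ no further error is added.
\item[(c)] By Jensen's inequality, $\sum_xp_t(x)^q$ is nonincreasing in $t$ for $q>1$ and nondecreasing for $0<q<1$. The entropy $h$ is nondecreasing and concave. Indeed, $h(t+v)-h(t)$ is the mutual information between an increment of duration $v$ and its sum with an independent sample of $p_t$, so it is nonincreasing in $t$ by data processing.
\item[(d)] For $s,t>0$, we have $d\PP_s/d\PP_t=(s/t)^We^{t-s}=e^{I_t(W)-I_s(W)}$. Also $\PP_s(|\sqrt W-\sqrt s|>r)\le2e^{-r^2}$ by the Chernoff bound.
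\end{enumerate}
For two distributions, $\BC(p,p')=\sum_x\sqrt{p(x)p'(x)}$ denotes their Bhattacharyya coefficient.

\section{Blind Decoding at Small Rates}\label{sec:small}

In this section, we will read the time off the probability of the most likely coset, and then run QMEPD at a slightly later time. The first lemma says that at low noise the coset gains at least two thirds of the entropy gained by the error itself. It is the only step in this section that uses $H\Lambda H^T=O$.

\begin{lemma}\label{lem:slope}
As $t/n\to0$, we have $h'(t)\ge(2/3-o(1))\ln(n/t)$, uniformly over all stabilizer codes.
\end{lemma}

\begin{proof}
Extend the stabilizer group to that of a pure state. The eigenvalues of this state after depolarization are the probabilities of the cosets of the larger group. Hence $h(t)$ is at least the output entropy of this state. King \cite{King02} proved that the minimum output entropy of $n$ qubit depolarizing channels of rate $\veps$ is $nh_2(2\veps/3)$, where $h_2$ is the binary entropy. Therefore
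\[
nh_2\big(2\veps(t)/3\big)\le h(t)\le n\big(h_2(\veps(t))+\veps(t)\ln3\big).
\]
Take $t'=t\ln(n/t)$. Then $h(t')\ge(2/3-o(1))\,t'\ln(n/t)$, while $h(t)=O(t')$. By concavity, $h'(t)\ge(h(t')-h(t))/t'$.
\end{proof}

Next we turn this growth into concentration. Pedrotti and Salez \cite{PS25} bounded the variance of $\ln p_t(\bx)$ in terms of $h'(t)$ for a class of Markov chains that includes ours. The following proof extends their argument to R\'enyi entropies and keeps the exact leading constant.

\begin{lemma}\label{lem:renyi}
Fix $\beta_0,\xi>0$, and let $a/n>0$ be sufficiently small in terms of them. Put $L=(1+\xi)\ln(n/a)$. For $|\beta|\le\beta_0$, let $y=ae^{-\beta}$ and $\alpha=\beta/L$. Then every stabilizer code satisfies
\[
\ln\sum_xp_y(x)^{1-\alpha}\le\alpha h(a)-(2/3-\xi)I_y(a).
\]
\end{lemma}

\begin{proof}
We may assume $\beta\neq0$. Consider variables $t\in[ae^{-\beta_0},ae^{\beta_0}]$ and $|\gamma|\le\beta_0/L$. Write $p=p_t$, $f=p^{-\gamma}$ and $M=\sum_xp(x)f(x)$. The function $R(t,\gamma)=\gamma^{-1}\ln M$ extends smoothly to $\gamma=0$ with value $h(t)$.

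An \emph{edge} is a pair $\{x,x'\}$ with $x'=x+g$, counted once for each single-qubit error $g\notin\Row(H)$. Differentiation gives
\begin{equation}\label{eq:deriv}
\partial_\gamma R=\frac{\Ent(f)}{\gamma^2M},\qquad
\partial_tR=\frac{1-\gamma}{3n\gamma M}\sum_{\rm edges}\big(p(x)-p(x')\big)\big(f(x')-f(x)\big),
\end{equation}
where $\Ent(f)=\sum_xpf\ln f-M\ln M$. Wu's logarithmic Sobolev inequality for Poisson processes \cite{Wu00} states, in this setting, that every positive $f$ satisfies
\begin{equation}\label{eq:wu}
\Ent(f)\le\frac t{3n}\sum_{\rm edges}\Big[p(x)I_{f(x)}(f(x'))+p(x')I_{f(x')}(f(x))\Big].
\end{equation}

Label each edge so that $p(x')=e^{-\ell}p(x)$ with $\ell\ge0$. Changing one qubit changes the probability of an error by a factor at most $3/\veps(t)\le6n/t$. Thus $\ell\le L_0:=\ln(n/a)+\beta_0+2$, and $L_0<L$. Let
\[
\kappa(d)=\ln\frac{e^d-1}d,\qquad\text{so that}\qquad
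\kappa'(d)=\frac1{1-e^{-d}}-\frac1d\in(0,1).
\]
Since $f(x')=e^{\gamma\ell}f(x)$, the bracket in \eqref{eq:wu} equals
\[
\gamma\big(p(x)-p(x')\big)\big(f(x')-f(x)\big)\Big[\ell\kappa'(\gamma\ell)+\frac\ell{e^\ell-1}\Big],
\]
and the factor before the square bracket is nonnegative. The derivative of $\ell\kappa'(\gamma\ell)$ in $\ell$ is the derivative of $d/(1-e^{-d})$ at $d=\gamma\ell$. For $0\le\ell\le L$, it is at least a positive constant depending only on $\beta_0$. As $L-L_0\to\infty$ and $|\gamma|L\le\beta_0$, we obtain from \eqref{eq:deriv} and \eqref{eq:wu}
\begin{equation}\label{eq:pde}
\partial_\gamma R\le\frac{L_0\kappa'(\gamma L_0)+1}{1-\gamma}\,t\,\partial_tR\le L\kappa'(\gamma L)\,t\,\partial_tR .
\end{equation}
For the last step, note that the fraction exceeds $L_0\kappa'(\gamma L_0)$ by at most $2(\beta_0+1)$.

Put $t_0=(a-y)/\beta$, which lies between $a$ and $y$. The curve $t=t_0e^{-\kappa(\gamma L)}$ runs monotonically from $(t_0,0)$ to $(y,\alpha)$. By \eqref{eq:pde}, $R$ is nonincreasing in $\gamma$ along it. For either sign of $\alpha$, this gives $\alpha R(y,\alpha)\le\alpha h(t_0)$. Finally, $\beta(a-t_0)=I_y(a)$, so Lemma~\ref{lem:slope} yields
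\[
\alpha\big(h(a)-h(t_0)\big)\ge\frac{2/3-o(1)}{1+\xi}\,I_y(a)\ge(2/3-\xi)I_y(a).\qedhere
\]
\end{proof}

For $a,b>0$, the equation $I_{a+b}(w)=b$ has two roots, and they satisfy $0<w^-<a<a+b<w^+$. The next lemma is an elementary property of these roots.

\begin{lemma}\label{lem:calc}
For each $c_0>0$ there is $\beta_0$ with the following property. If $a\ge c_0b$ and $w\in\{w^-,w^+\}$, then some $y>0$ satisfies
\[
\tfrac23I_y(a)-I_y(w)\ge2b,\qquad|\ln(a/y)|\le\beta_0,\qquad I_y(a)\le\beta_0b,
\]
with $y\ge w$ if $w=w^+$ and $y\le w$ if $w=w^-$.
\end{lemma}

\begin{proof}
Put $u=1-a/w$. The defining equation becomes $b=w(e^{-u}-1+u)$. Thus $b/a=e^{-u}/(1-u)-1$, and $u$ lies in a compact subset of $(-\infty,1)$ depending only on $c_0$. Write $y=rw$ and $\phi(u)=(1+u)\ln(1+u)-u$. The first inequality is equivalent to
\begin{equation}\label{eq:calc}
\tfrac23\phi(-u)+\tfrac13\big[(1+2u)\ln r+1-r\big]\ge2(e^{-u}-1+u).
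\end{equation}
For $u>-1/2$, take $r=1+2u$. The left side becomes $\frac23\phi(-u)+\frac13\phi(2u)$. Both sides and their first derivatives vanish at $u=0$. Their second derivatives satisfy
\[
\frac{2/3}{1-u}+\frac{4/3}{1+2u}\ge\frac2{1+u}\ge2e^{-u},
\]
strictly for $u\ne0$. So \eqref{eq:calc} holds, strictly for $u\neq0$. For $u=-1/2$, the left side tends to a number above $0.4$ as $r\to0$, and the right side is below $0.3$. For $u<-1/2$, the left side tends to infinity as $r\to0$.

We use $r=1+2u$ when $u\ge-1/4$. On the rest of the compact range, finitely many values $r\in(0,1)$ suffice, by strictness and continuity. Then $a/y=(1-u)/r$ is bounded above and away from zero. The ratio $I_y(a)/b=I_r(1-u)/(e^{-u}-1+u)$ is also bounded, because its numerator is $O(u^2)$ near $u=0$.
\end{proof}

Now define the set of cosets
\[
A(a,b)=\{x\in G:\ p_{a+b}(x)\ge e^{-h(a)}\}.
\]
Membership in this set serves as a test on the unobserved number $W$, whatever the true time is.

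\begin{lemma}\label{lem:test}
For each $\xi\in(0,1)$ there is $u_0>0$ such that, for every stabilizer code, all $b>0$, all $a\in[\xi^2b/4,\,u_0n]$ and all $s\ge0$, the set $A=A(a,b)$ satisfies
\[
\PP_s(\bx\in A,\ W>w^+)\le e^{-(2-\xi)b},\qquad
\PP_s(\bx\notin A,\ W<w^-)\le e^{-(2-\xi)b}.
\]
\end{lemma}

\begin{proof}
Take $\beta_0$ and $y$ from Lemma~\ref{lem:calc} with $c_0=\xi^2/4$. Apply Lemma~\ref{lem:renyi} with tolerance $\xi/(2\beta_0)$. Since $I_y(a)\le\beta_0b$, it gives
\begin{equation}\label{eq:moment}
\sum_xp_y(x)^{1-\alpha}\le\exp\big(\alpha h(a)-\tfrac23I_y(a)+\xi b/2\big),
\end{equation}
where $|\alpha|\le\beta_0/L$, and $L$ is as large as we wish when $u_0$ is small.

First let $w=w^+$, so that $y>a$ and $\alpha<0$. We have $|A|\le e^{h(a)}$. For $s\ge y$, H\"older's inequality, fact (c) and \eqref{eq:moment} give
\begin{equation}\label{eq:tail1}
p_s(A)\le\Big(|A|^{|\alpha|}\sum_xp_y(x)^{1+|\alpha|}\Big)^{1/(1+|\alpha|)}\le e^{-\frac23I_y(a)+\xi b}.
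\end{equation}
For $s<y$, the ratio $d\PP_s/d\PP_y$ is nonincreasing in $W$, so it is at most $e^{I_y(w^+)}$ on $\{W>w^+\}$. We may then use \eqref{eq:tail1} at time $y$. In both cases, the probability in question is at most
\[
\exp\big(I_y(w^+)-\tfrac23I_y(a)+\xi b\big)\le e^{-(2-\xi)b}.
\]

Now let $w=w^-$, so that $y<a$ and $\alpha>0$. For $s\le y$, put $v=(y-s)/2$. Jensen's inequality, the symmetry of $Q_v$ and fact (c) give
\[
\sum_xp_s\,p_y^{-\alpha}\le\sum_xp_s\,Q_v\big(p_{s+v}^{-\alpha}\big)=\sum_xp_{s+v}^{1-\alpha}\le\sum_xp_y^{1-\alpha}.
\]
By fact (b), each $x\notin A$ has $p_y(x)<e^{a+b-y-h(a)}$. The logarithmic mean of $a$ and $y$ is at most their arithmetic mean, so $(a-y)\ln(a/y)\le2I_y(a)$. Hence $\alpha(a+b-y)\le3\beta_0b/L\le\xi b/2$. Markov's inequality and \eqref{eq:moment} now give
\[
p_s(G\setminus A)\le e^{-\frac23I_y(a)+\xi b}\qquad(s\le y).
\]
For $s>y$, the ratio $d\PP_s/d\PP_y$ is at most $e^{I_y(w^-)}$ on $\{W<w^-\}$, and we conclude as before.
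\end{proof}

We can now construct the decoder.

\begin{theorem}\label{thm:upper}
For each $\xi>0$ there are $\veps_0>0$ and $C$ such that every stabilizer code satisfies
\[
\Pb(\veps)\le C\,\Po(\veps)^{2/3-\xi}\qquad\text{for all }0<\veps\le\veps_0 .
\]
\end{theorem}

\begin{proof}
Let $\xi\in(0,1)$, $\veps=\veps(T)$, $\delta=\Po(\veps)$ and $b=\frac13\ln(1/\delta)$. We will bound the failure probability at each time $s\le T$ by $(64/\xi+12)e^{-(2-16\xi)b}$, which suffices after renaming $\xi$. At $s=0$ the bound follows by continuity, so let $s>0$. Choose $\veps_0$ so that $T\le u_0n$, with $u_0$ from Lemma~\ref{lem:test}, and so that $h'\ge1$ on $(0,T]$.

If $T\le(1+\xi)b$, use QMEPD for time $T$. By fact (b), it fails with probability at most $e^T\delta\le e^{-(2-\xi)b}$. Otherwise, choose an integer $J$ such that $\omega=\sqrt{T-b}/J$ lies in $[\xi\sqrt b/2,\ \xi\sqrt b]$. For $1\le j\le J$, put
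\[
a_j=j^2\omega^2,\qquad\tau_j=a_j+b,\qquad A_j=A(a_j,b),
\]
and let $w_j^\pm$ be the corresponding roots. Note that $\tau_J=T$. Put $A_0=\emptyset$ and $A_{J+1}=G$. By fact (b) and $h'\ge1$, the sets $A_j$ are increasing. Let $F_j$ be the failure set of QMEPD for time $\tau_j$, so that $p_{\tau_j}(F_j)\le\delta$ by fact (a). Put $F_0=F_{J+1}=\emptyset$.

The decoder finds the first $j\le J$ such that $A_j$ contains a coset with the observed syndrome, taking $j=J$ if there is none. It outputs the decision of QMEPD for time $\tau_j$.

Suppose that $x\in A_j\setminus A_{j-1}$ is decoded wrongly. If $A_{j-1}$ contains a coset with the same syndrome, then that coset is more likely than $x$ at time $\tau_{j-1}$, so $x\in F_{j-1}$. Otherwise the decoder uses the index $\min(j,J)$. In either case,
\begin{equation}\label{eq:fail}
x\in F_{j-1}\cup F_j .
\end{equation}

For $1\le j\le J$, define the events
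\[
U_j=\{\bx\in A_j,\ W>w_j^+\},\qquad V_j=\{\bx\notin A_j,\ W<w_j^-\},
\]
and let them be empty for other $j$. By Lemma~\ref{lem:test}, each has probability at most $e^{-(2-\xi)b}$. We claim that on $\{\bx\in A_j\setminus A_{j-1}\}\setminus(U_j\cup V_{j-1})$,
\begin{equation}\label{eq:ratio}
d\PP_s/d\PP_{\tau_i}\le e^{(1+16\xi)b}\qquad\text{for }i\in\{j-1,j\}\cap[1,J].
\end{equation}
By fact (d), it is enough to have $I_{\tau_i}(W)\le(1+16\xi)b$.

Let $2\le j\le J$. Then $w_{j-1}^-\le W\le w_j^+$, and by convexity we need only check an endpoint $w$ of this interval. There $I_\tau(w)=b$ for one $\tau\in\{\tau_{j-1},\tau_j\}$, so $|\sqrt w-\sqrt\tau|\le\sqrt b$. The interval $[\sqrt{\tau_{j-1}},\sqrt{\tau_j}]$ has length at most $\omega$. Each $r$ in it satisfies $r\ge\sqrt b$ and $|r-\sqrt w|\le2\sqrt b$. Thus
\[
|\partial_rI_{r^2}(w)|=2|r^2-w|/r\le16\sqrt b,
\]
and $I_{\tau_i}(w)\le b+16\omega\sqrt b$, as required. For $j=1$, the interval is $[0,w_1^+]$, and $I_{\tau_1}(0)=\tau_1\le(1+\xi^2)b$. For $j=J+1$, we have $I_T(W)\le b$ when $w_J^-\le W\le T$, while $d\PP_s/d\PP_T\le1$ when $W\ge T$. This proves \eqref{eq:ratio}.

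Combining \eqref{eq:fail} and \eqref{eq:ratio}, we get for each $j$
\begin{equation}\label{eq:cell}
\PP_s(\bx\in A_j\setminus A_{j-1}\text{ and decoding fails})\le2e^{-(2-\xi)b}+2e^{(1+16\xi)b}\delta\le4e^{-(2-16\xi)b}.
\end{equation}

It remains to show that few indices matter. Except with probability $2e^{-4b}$, we have $|\sqrt W-\sqrt s|\le2\sqrt b$. Also $|\sqrt{w_j^\pm}-j\omega|\le2\sqrt b$. Let $j_-$ be the largest $j\in[1,J]$ with $j\omega<\sqrt s-4\sqrt b$, or $0$ if there is none. Let $j_+$ be the smallest $j\in[1,J]$ with $j\omega>\sqrt s+4\sqrt b$, or $J+1$ if there is none. Outside the exceptional event, $\bx\in A_{j_-}$ implies $U_{j_-}$, and $\bx\notin A_{j_+}$ implies $V_{j_+}$. In the remaining case, $\bx\in A_j\setminus A_{j-1}$ for some $j_-<j\le j_+$. There are at most $8\sqrt b/\omega+2\le16/\xi+2$ such indices. Summing \eqref{eq:cell} over them gives the stated bound.
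\end{proof}

\section{Optimality of the Exponent}\label{sec:tight}

In this section, we will build codes for which a logical error resembles a change of the rate. The syndrome will locate the $Y$ and $Z$ errors. For the $X$ errors, it will not tell $N$ errors of one kind from a single error of another kind. A decoder that knows the rate can separate the two cases by counting. A blind decoder must first infer the rate from the $Y$ and $Z$ errors, which make up two thirds of the noise.

For joint distributions $\mu,\mu'$ of an observation $o$ and a bit $\ell$, define
\[
\Bh(\mu)=\sum_{o,\ell}\sqrt{\mu(o,\ell)\mu(o,\ell+1)},\qquad
\Ov(\mu,\mu')=\sum_{o,\ell}\min\{\mu(o,\ell),\mu'(o,\ell+1)\}.
\]
Both are continuous in total variation. By data processing, neither decreases under a common map $(o,\ell)\mapsto(o',\ell+\ell')$ in which the random pair $(o',\ell')$ depends only on $o$.

We start with an idealized model. Let $M_1,M_2,K_1,K_2$ be independent Poisson variables with means $\theta\lambda$, $2\theta\lambda$, $\theta$, $2\theta$. For an integer $N\ge2$, let $\mu_\theta$ be the law of
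\[
o=(M_1+NK_1,\ M_2,\ K_2),\qquad\ell=K_1\bmod2 .
\]

\begin{lemma}\label{lem:ideal}
For each $\xi>0$ there are $N$, $\lambda$ and $\theta\in(0,1)$ such that $\Bh(\mu_1)<1$ and $\Ov(\mu_1,\mu_\theta)>\Bh(\mu_1)^{2/3+\xi}$.
\end{lemma}

\begin{proof}
Fix $\zeta>0$, put $\lambda=N^2/\zeta^2$ and $\theta=1-N/(3\lambda)$, and let $N\to\infty$. By the local central limit theorem, Bhattacharyya coefficients and overlaps of shifted Poisson laws converge to those of the limiting Gaussian laws.

Let $\pi_k=e^{-1}/k!$. Subadditivity of the square root and dominated convergence give
\[
\limsup\Bh(\mu_1)\le\sum_{k\not\equiv k'\ ({\rm mod}\ 2)}\sqrt{\pi_k\pi_{k'}}\,e^{-\zeta^2(k-k')^2/8}\le5e^{-\zeta^2/8}.
\]
For the overlap, keep only $(K_1,K_2)=(0,0)$ under $\mu_1$ and $(K_1,K_2)=(1,0)$ under $\mu_\theta$. Both events have probability at least $e^{-3}$ for large $N$. In the first case, the first two coordinates of $o$ have means $(\lambda,2\lambda)$. In the second, they have means $(\lambda+2N/3,\ 2\lambda-2N/3)$. The variances are asymptotic to $(\lambda,2\lambda)$ in both cases. The squared standardized distance between the means is therefore
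\[
\frac{(2N/3)^2}\lambda+\frac{(2N/3)^2}{2\lambda}=\frac23\zeta^2 .
\]
With $\Phi$ the standard normal distribution function, it follows that
\[
\liminf\Ov(\mu_1,\mu_\theta)\ge2e^{-3}\Phi(-\zeta/\sqrt6).
\]
The right side is $e^{-(1+o(1))\zeta^2/12}$ as $\zeta\to\infty$. Take $\zeta$ large and then $N$ large.
\end{proof}

We now realize this model in a stabilizer code.

\begin{theorem}\label{thm:lower}
For each $\xi>0$ there are $\veps_0>0$ and $\theta\in(0,1)$ with the following property. For every fixed $\veps\in(0,\veps_0]$, there is a sequence of $[[n,1]]$ stabilizer codes for which $\Po(\veps)$ tends to zero exponentially in $n$ and every decoder $D$ satisfies
\[
\max\{P_D(\veps),P_D(\theta\veps)\}\ge\Po(\veps)^{2/3+\xi}.
\]
In particular, $\Pb(\veps)\ge\Po(\veps)^{2/3+\xi}$.
\end{theorem}

\begin{proof}
Fix $N,\lambda,\theta$ from Lemma~\ref{lem:ideal}. Choose constants $B_0\in(\Bh(\mu_1),1)$ and $O_0<\Ov(\mu_1,\mu_\theta)$ with $O_0>B_0^{2/3+\xi}$.

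We first construct a block. Let $q\ge N$. Each qubit of the block has a \emph{type}, which is a subset of $\{1,\dots,q\}$. For each singleton, take $R_1=\lfloor3\lambda/(q\veps)\rfloor$ \emph{small} qubits of that type. For each $N$-element subset, take $R_2=\lfloor3/(\binom qN\veps)\rfloor$ \emph{large} qubits of that type. The $i$th $Z$-check is the product of $Z$ over all qubits whose type contains $i$. Let $\bar Z$ be the product of $Z$ over all large qubits. These $q+1$ operators are independent. The $X$-checks generate all $X$-type operators that commute with them. The block thus encodes one qubit, with logical operators $\bar Z$ and an $X$-type operator $\bar X$.

For an error on the block, let $z$ be its syndrome. Let $\ell$ and $c$ be the bits indicating anticommutation with $\bar Z$ and $\bar X$. We claim that, for a sufficiently large $q$ and all sufficiently small $\veps$,
\begin{equation}\label{eq:block}
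\Bh(\nu)\le B_0,\qquad\Ov(\tilde\nu_1,\tilde\nu_\theta)\ge O_0.
\end{equation}
Here $\nu$ is the law of $(z,\ell)$ at rate $\veps$, and $\tilde\nu_1,\tilde\nu_\theta$ are the laws of $((z,c),\ell)$ at rates $\veps,\theta\veps$.

In proving the claim, $o(1)$ refers to $\veps\to0$ followed by $q\to\infty$. Let $M_1$ and $K_1$ count the $X$ errors on small and large qubits. Let $M_2$ and $K_2$ count the errors equal to $Y$ or $Z$ on small and large qubits. At both rates, these counts converge in total variation to those of the idealized model. Given the counts, the types of the affected qubits are asymptotically independent and uniform. So the event $\mathcal D$ that these types are pairwise disjoint has probability $1-o(1)$.

Let $V$ record the positions and kinds of the $Y$ and $Z$ errors, and let $U$ be the union of the types of the $X$ errors. On $\mathcal D$, the pair $(z,c)$ is a function of $(V,U)$. Moreover, $\ell=K_1+\ell'(V)\bmod2$, where $\ell'(V)$ counts the $Y$ errors on large qubits. Given the counts and $\mathcal D$, the pair $(V,U)$ is uniform among the pairs in which $V$ has $M_2$ small and $K_2$ large qubits of disjoint types, and $U$ is a set of size $M_1+NK_1$ avoiding those types. Indeed, each such pair arises from the same number of equally likely errors. This conditional law depends only on $o$, and not on the rate. Data processing gives $\Ov(\tilde\nu_1,\tilde\nu_\theta)\ge\Ov(\mu_1,\mu_\theta)-o(1)$.

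Conversely, the $X$-checks determine the $Z$-part of the error up to the group generated by the $Z$-checks and $\bar Z$. Every nonidentity element of this group has weight at least $\min(R_1,R_2)$, which tends to infinity as $\veps\to0$. Hence $z$ determines the positions in $V$ with probability $1-o(1)$. On $\mathcal D$, the set of violated $Z$-checks is the disjoint union of the types of the $X$ and $Y$ errors. So a position in $V$ carries $Y$ exactly when its type lies in this set. Thus $z$ determines $(V,U)$, and hence $o$ and $\ell'(V)$, with probability $1-o(1)$. Data processing gives $\Bh(\nu)\le\Bh(\mu_1)+o(1)$. This proves \eqref{eq:block}.

Now take $r$ blocks, with logical operators $\bar X_i,\bar Z_i$ for $1\le i\le r$. Add an auxiliary $[[r,1]]$ stabilizer code of distance at least $r/10$, with logical operators $\bar X_0,\bar Z_0$. It exists for large $r$ by the quantum Gilbert--Varshamov bound \cite{CRSS97}. Impose the further checks
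\[
\bar Z_i\bar Z_{i+1}\quad(1\le i<r),\qquad\bar X_0\bar X_1\cdots\bar X_r .
\]
The result encodes one qubit, with logical operators $\bar X_0$ and $\bar Z_0\bar Z_1$. For fixed $\veps$, its length is proportional to $r$.

At the known rate $\veps$, decode the auxiliary code up to half its distance. This fails with probability at most $2^r\veps^{r/20}$. The new checks give $(\ell_1,\dots,\ell_r)$ up to a global flip. Choosing the more likely candidate given $z_1,\dots,z_r$ fails with probability at most $\Bh(\nu)^r$. If both steps succeed, the coset is determined. Taking $\veps_0$ small enough that $2\veps_0^{1/20}\le B_0$, we get $\Po(\veps)\le2B_0^r$.

For the lower bound, restrict to the event that the auxiliary code has no error. It has probability at least $(1-\veps)^r$ at both rates. The outcomes $(z_i,c_i,\ell_i)_{i\le r}$ and $(z_i,c_i,\ell_i+1)_{i\le r}$ give the same syndrome and different cosets, so any decoder fails on one of them. A minimum of two products is at least the product of the minima. Therefore
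\[
P_D(\veps)+P_D(\theta\veps)\ge\big((1-\veps)O_0\big)^r .
\]
Reduce $\veps_0$ so that $(1-\veps_0)O_0>B_0^{2/3+\xi}$. For all large $r$, the right side then exceeds $2(2B_0^r)^{2/3+\xi}$.
\end{proof}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} give

\begin{corollary}\label{cor:limit}
Let $c^*(\veps)$ be the supremum of the exponents $c$ for which $\Pb(\veps)/\Po(\veps)^c$ is bounded over all stabilizer codes. Then $c^*(\veps)\to2/3$ as $\veps\to0$.
\end{corollary}

\section{Blind Decoding at Arbitrary Rates}\label{sec:all}

Lemma~\ref{lem:slope} gives no information near the threshold of a good code family. In this section, we will do without it. The idea is that fast growth of $h$ makes the time easy to estimate, while slow growth makes an accurate estimate unnecessary.

From now on, we measure time in units of $3n/4$. Thus $\veps(t)=\frac34(1-e^{-t})$, and $Q_v$ replaces the error on each qubit by a uniform one with probability $1-e^{-v}$. Facts (a) and (c) are unchanged. Put $\lambda(v)=(1-e^{-v})/8$ and $\|f\|_{q,p}=(\sum_xp(x)f(x)^q)^{1/q}$.

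\begin{lemma}\label{lem:rh}
Let $s,t\ge0$, $v>0$ and $0<\lambda\le\lambda(v)$. Then
\begin{equation}\label{eq:rh1}
\sum_xp_{s+v}(x)^{1+\lambda}\le e^{-\lambda h(s)},\qquad
\sum_xp_s(x)\,p_{s+2v}(x)^{-\lambda}\le e^{\lambda h(s+v)},
\end{equation}
and every $F\subseteq G$ satisfies
\begin{equation}\label{eq:rh2}
\BC(p_s,p_t)^2\,p_{s+v}(F)\le p_{t+v}(F)^\lambda .
\end{equation}
\end{lemma}

\begin{proof}
We use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen \cite{MOS13}. For any distribution $\pi'$, let $R=\rho\,{\rm Id}+(1-\rho)E_{\pi'}$, where $E_{\pi'}$ is expectation under $\pi'$. Their inequality states that $\|R^{\otimes n}f\|_{q'}\ge\|f\|_q$ under $\pi'^{\otimes n}$ for $f\ge0$, whenever $q'<q<1$ and $0<\rho\le(1-q)/(1-q')$.

Let $\pi$ and $\pi'$ be the single-qubit error laws at times $s$ and $s+v$. Every entry of the single-qubit kernel of $Q_v$ is at least $2\lambda$. So this kernel equals $(1-2\lambda)S+2\lambda E_{\pi'}=SR$, where $\rho=1-2\lambda$ and $S$ is a stochastic kernel taking $\pi$ to $\pi'$. Apply Jensen's inequality to $S^{\otimes n}$, and then the quoted inequality with $q=\lambda$ and $q'=-\lambda$. We obtain
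\begin{equation}\label{eq:rh}
\|Q_vf\|_{-\lambda,p_s}\ge\|f\|_{\lambda,p_{s+v}}.
\end{equation}
With $f=p_{s+v}$, Jensen's and Gibbs' inequalities extend this to
\[
e^{-h(s+v)}\le\|p_{s+v}\|_{\lambda,p_{s+v}}\le\|p_{s+2v}\|_{-\lambda,p_s}\le\exp\sum_xp_s\ln p_{s+2v}\le e^{-h(s)},
\]
which contains \eqref{eq:rh1}. For nonempty $F$, put $g=Q_v1_F$. By Cauchy--Schwarz,
\[
\BC(p_s,p_t)^2\le\Big(\sum_xp_s\,g^{-\lambda}\Big)\Big(\sum_xp_t\,g^\lambda\Big).
\]
The first factor is at most $1/p_{s+v}(F)$ by \eqref{eq:rh}. The second is at most $p_{t+v}(F)^\lambda$ by Jensen's inequality.
\end{proof}

The next lemma bounds the speed of $p_t$ in terms of the entropy growth at an earlier time. Its proof borrows the purification method of quantum metrology \cite{FI08,EMD11}.

\begin{lemma}\label{lem:speed}
If $a,\eta>0$ and $t,t'\ge a+\eta$, then
\[
\BC(p_t,p_{t'})\ge\exp\Big(-\frac{(t-t')^2h'(a)}{16\eta}\Big).
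\]
\end{lemma}

\begin{proof}
Each character $\chi$ of $G$ is a product of single-qubit characters $\chi_1,\dots,\chi_n$. If $|\chi|$ counts the nontrivial factors, then $Q_v\chi=e^{-v|\chi|}\chi$. Expand $\sqrt{p_a}=|G|^{-1/2}\sum_\chi c_\chi\chi$, so that $\sum_\chi c_\chi^2=1$. The sum $\sum_\chi c_\chi^2|\chi|$ is the Dirichlet form of $\sqrt{p_a}$. Applying $4(\sqrt u-\sqrt{u'})^2\le(u-u')(\ln u-\ln u')$ on each edge gives
\begin{equation}\label{eq:dirichlet}
\sum_\chi c_\chi^2|\chi|\le h'(a)/4 .
\end{equation}

Take orthonormal vectors $e_0,e_*,e_1,e_2,e_3$, and let $\vartheta=e^{-v}$. Assign to the four single-qubit characters the unit vectors
\[
\omega_v(0)=e_0,\qquad
\omega_v(i)=\vartheta e_0+\sqrt{\vartheta-\vartheta^2}\,e_*+\sqrt{1-\vartheta}\,e_i\quad(i=1,2,3),
\]
where $0$ denotes the trivial character. Any two distinct ones have inner product $e^{-v}$. Hence the vector
\[
\Psi_v(x)=|G|^{-1/2}\sum_\chi c_\chi\,\chi(x)\,\omega_v(\chi_1)\otimes\cdots\otimes\omega_v(\chi_n)
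\]
has squared norm $Q_vp_a(x)=p_{a+v}(x)$. Put $v=t-a$, $v'=t'-a$ and $\rho=\langle\omega_v(1),\omega_{v'}(1)\rangle$. By Cauchy--Schwarz, orthogonality of characters, Jensen's inequality and \eqref{eq:dirichlet},
\[
\BC(p_t,p_{t'})\ge\sum_x\langle\Psi_v(x),\Psi_{v'}(x)\rangle=\sum_\chi c_\chi^2\rho^{|\chi|}\ge\rho^{h'(a)/4}.
\]
Here $\rho$ is the Bhattacharyya coefficient of two laws of the form $(\vartheta^2,\vartheta-\vartheta^2,1-\vartheta)$. Such a law is the image of a Poisson variable of mean $2v$, written as a pair of independent Poisson variables of mean $v$, under the map recording which of the pair is the first to be nonzero, if any. By data processing,
\[
\rho\ge e^{-(\sqrt v-\sqrt{v'})^2}\ge e^{-(t-t')^2/(4\eta)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:all}
For all $0<\veps'<\veps<3/4$, there are $c>0$ and $C$, depending only on $\veps'$ and $\veps$, such that every stabilizer code satisfies $\Pb(\veps')\le C\,\Po(\veps)^c$.
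\end{theorem}

\begin{proof}
Let $T'<T$ be the times of the two rates. Put
\[
\eta=(T-T')/3,\qquad\delta=\Po(\veps),\qquad K=\lambda(\eta)\,\eta^3T^{-2}\ln(1/\delta).
\]
We may assume $K\ge2T$, since otherwise $\delta$ is bounded below and we can increase $C$.

We partition $[0,T']$, starting from $a_0=0$. Given $a_j$, look for the smallest $v_j>0$ with
\[
v_j\big(h(a_j+2v_j)-h(a_j+v_j)\big)=K.
\]
If it exists and $a_j+3v_j<T'$, put $a_{j+1}=a_j+3v_j$. Otherwise put $J=j$ and $a_{J+1}=T'$, and stop. The process ends because $h$ is bounded. By minimality and concavity,
\begin{equation}\label{eq:slow}
h'(a_i+2v)\le K/v^2\qquad\text{for }0\le i\le J\text{ and }0<v\le(a_{i+1}-a_i)/3 .
\end{equation}

For $j<J$, let $\theta_j$ be the average of $h(a_j+v_j)$ and $h(a_j+2v_j)$, and put
\[
A_j=\{x:\ p_{a_j+2v_j}(x)\ge e^{-\theta_j}\}.
\]
The two averaged entropies differ by $K/v_j\ge2$. So consecutive $\theta_j$ differ by at least $1$, and $|A_0\cup\dots\cup A_j|\le2e^{\theta_j}$. Let $c_1=\lambda(T)/(4T)$, so that $\lambda(v_j)/(4v_j)\ge c_1$.

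For $s\le a_j$, use the second inequality in \eqref{eq:rh1} with $v=(a_j+2v_j-s)/2\ge v_j$ and $\lambda=\lambda(v_j)$. Since $s+v\le a_j+v_j$, Markov's inequality gives
\begin{equation}\label{eq:early}
p_s(G\setminus A_j)\le e^{-c_1K}\qquad(s\le a_j).
\end{equation}
For $s\ge a_{j+1}$, the first inequality in \eqref{eq:rh1} gives $\sum_xp_s^{1+\lambda}\le e^{-\lambda h(a_j+2v_j)}$ with the same $\lambda$. By H\"older's inequality,
\begin{equation}\label{eq:late}
p_s(A)\le2e^{-c_1K}\qquad(s\ge a_{j+1},\ |A|\le2e^{\theta_j}).
\end{equation}

The decoder finds the first index $\hat\jmath<J$ such that $A_{\hat\jmath}$ contains a coset with the observed syndrome, taking $\hat\jmath=J$ if there is none. It then pads by $T-a_{\hat\jmath}$ and applies QMEPD for time $T$. Let $F$ be the failure set of this QMEPD, so that $p_T(F)=\delta$.

Suppose that the true time is $s\in[a_i,a_{i+1}]$. By \eqref{eq:early}, we have $\hat\jmath>i+1$ with probability at most $e^{-c_1K}$. If $\hat\jmath<i$, the syndrome lies in a fixed set of size at most $2e^{\theta_{i-1}}$. Then either QMEPD for time $s$ fails, or $\bx$ lies in the image of that set under this decoder. By fact (a) and \eqref{eq:late}, this has probability at most $\delta+2e^{-c_1K}$.

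It remains to bound the failure probability $p_{T+u}(F)$ of padding by $T-a_j$, where $j\in\{i,i+1\}$ and $u=s-a_j$. Take $v=\min\{(a_{i+1}-a_i)/3,\ \eta/2\}$. Then $|u|\le2Tv/\eta$, and \eqref{eq:slow} gives $h'(a_i+\eta)\le K/v^2$. Both $T-\eta$ and $T-\eta+u$ are at least $a_i+2\eta$. Lemma~\ref{lem:speed} with $a=a_i+\eta$ therefore gives
\[
\BC(p_{T-\eta+u},p_{T-\eta})^2\ge e^{-T^2K/(2\eta^3)}=\delta^{\lambda(\eta)/2}.
\]
By \eqref{eq:rh2}, $p_{T+u}(F)\le\delta^{\lambda(\eta)/2}$. In total, the decoder fails with probability at most $\delta+3e^{-c_1K}+2\delta^{\lambda(\eta)/2}$, which has the required form.

To remove the randomness of padding, output for each syndrome the most probable output of this decoder. Wherever the new decoder is wrong, the old one is wrong with probability at least $1/2$. So the failure probability at most doubles, at every time.
\end{proof}

The optimal threshold $\veps_{\rm th}$ of a sequence of codes is the supremum of the rates $\veps<3/4$ at which $\Po(\veps)\to0$. By Theorem~\ref{thm:all}, $\Pb(\veps')\to0$ for each $\veps'<\veps_{\rm th}$. Letting $\veps'$ increase to $\veps_{\rm th}$ slowly enough along the sequence, we obtain

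\begin{corollary}\label{cor:threshold}
For every sequence of stabilizer codes, there is one decoder for each code, taking only the syndrome as input, such that the failure probabilities tend to zero uniformly on $[0,\veps']$ for every $\veps'<\veps_{\rm th}$.
\end{corollary}

\section{Conclusion}\label{sec:end}

We have compared QMEPD with decoding from a single syndrome at an unknown depolarizing rate. When the upper bound on the rate is small, every stabilizer code retains nearly two thirds of its optimal error exponent, and some codes retain hardly more. At arbitrary rates, a positive fraction of the exponent is retained at any fixed distance below the reference rate. A separate channel estimation can thus reduce the failure probability exponentially, but it cannot raise the threshold. Our decoders rely on coset probabilities and entropies, and we have not shown that an efficient decoder for known rates can be made both blind and efficient. The exact value of $c^*(\veps)$ at a fixed positive rate also remains open.

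\end{document}
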